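# The Cost of Optimal Robustness: An Integer Dichotomy for $\ell_p$-Robust Memorization in ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many parameters a ReLU network needs to memorize $N$ points in $\mathbb R^d$ robustly under the $\ell_p$-norm, $1<p<\infty$, when the robustness ratio $\rho$ may be arbitrarily close to $1$. The answer depends on whether $p$ is an integer. For integer $p$, $\tilde\Theta(Nd)$ nonzero parameters are necessary and sufficient. For every other $p$, $\tilde\Omega(Nd\min\{N,d\})$ are necessary. This can far exceed the number of coordinates in the dataset, and it is tight for $d\ge N$. For irrational $p$ the lower bound has no logarithmic loss and holds for every semialgebraic model. For $p=2$ the answer is $\Theta(Nd)$ whether or not zero weights are counted, which closes the gap left by Kim, Moon and Yun at $\rho\to1$. We also give an explicit norm on $\mathbb R^4$ for which the answer is $\Theta(N^2)$.

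## 1 Introduction

A network memorizes a dataset if it outputs the correct label at each of its $N$ points. For well-separated points, ReLU networks do this with $\tilde\Theta(\sqrt N)$ parameters beyond those that read the input (Goldberg and Jerrum, 1995; Vardi et al., 2022). **Robust memorization** asks for the correct label on a ball of radius $\mu$ around each point. If the closest differently labeled points are $2\epsilon$ apart, this is feasible when $\rho=\mu/\epsilon<1$. Kim, Moon and Yun (2025) bound the parameter count as a function of $\rho$, and a polynomial gap remains as $\rho\to1$.

We study this end of the range: what is the smallest parameter budget that suffices for every $\rho<1$? Yu et al. (2024) call the task *optimal robust memorization*. A natural guess is $O(Nd)$, because the nearest-neighbor rule is optimally robust in every norm and is specified by the data alone. For $1<p<\infty$, we show that the guess is correct, up to a logarithm, exactly when $p$ is an integer.

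### 1.1 What Was Known Before?

**Earlier Lower Bounds.** Li et al. (2022) prove an $\Omega(\sqrt{Nd})$ bound for large $\rho$. Under the $\ell_2$-norm, the bound of Kim et al. (2025, Theorem 3.1) becomes
$$\Omega\big(d\min\{N,d\}+\sqrt{Nd}\big)$$
as $\rho\to1$. Its first term requires counting zero weights. The authors explain that their shattering argument cannot raise the second term, and their $\ell_p$ bounds are no larger.

For ordinary memorization, $\Omega(N)$ parameters are needed when the points are badly separated (Sontag, 1997; Siegel, 2023). Related work measures robustness by the Lipschitz constant (Bubeck and Sellke, 2021; Shmalo, 2026). We know of no earlier lower bound that exceeds $Nd$ for robust memorization by unrestricted ReLU networks.

**Earlier Upper Bounds.** Under the $\ell_\infty$-norm, Yu et al. (2024) achieve optimal robust memorization with $O(Nd)$ nonzero parameters. Under the $\ell_2$-norm and for large $\rho$, Kim et al. use $\tilde O(Nd^2)$ parameters, of which $\tilde O(Nd)$ are nonzero. These bounds, like that of Egosi et al. (2025), contain a factor $\log\frac1{1-\rho}$ and so diverge as $\rho\to1$.

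For general $p$, Theorem C.11 of Kim et al. covers only $\rho<d^{-|1/2-1/p|}$. The one upper bound in their Table 1 that covers all $\rho$ is due to Yu et al. It also diverges, and a footnote restricts it to integer $p$. That restriction prompted the present work.

### 1.2 Summary of Contribution

| Norm | Necessary | Sufficient |
|---|---|---|
| $\ell_2$ | $\Omega(Nd)$ | $O(Nd)$ |
| $\ell_p$, integer $p\ge3$ | $\Omega(Nd)$ | $O_p(Nd\log N)$ nonzero |
| $\ell_p$, rational non-integer $p$ | $\Omega\big(Nd\min\{N,d\}/\log(Nd)\big)$ | $O(N^2d)$ |
| $\ell_p$, irrational $p$ | $\Omega(Nd\min\{N,d\})$ | $O(N^2d)$ |
| an explicit norm on $\mathbb R^4$ | $\Omega(N^2)$ | $O(N^2)$ |

*Table 1: Our bounds for optimal robust memorization. Except where marked, each holds whether or not zero weights are counted.*

- **Necessary Conditions.** As $\rho\to1$, a network must reproduce the common tangent hyperplane of every two touching balls with different labels. For non-integer $p$, we build datasets for which the slopes of these hyperplanes satisfy too few algebraic relations to come from few parameters.
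- **Sufficient Conditions.** For integer $p$, we handle up to $N^2$ such hyperplanes with $O_p(Nd\log N)$ nonzero parameters. None of our upper bounds depends on $\rho$, on the diameter of the data, or on distances within a class.

In particular, for $d\ge N$ the optimal number of nonzero parameters is
$$\tilde\Theta(Nd)\ \text{ if } p\in\mathbb Z,\qquad\qquad \tilde\Theta(N^2d)\ \text{ if } p\notin\mathbb Z .$$

The lower bounds above $Nd$ use compactness. They hold for all $\rho$ beyond some $\rho_0<1$, which we do not estimate. They do not contradict upper bounds with a factor that grows as $\rho\to1$; they show that such a factor cannot simply be dropped.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max\{z,0\}$. The standard basis vectors are $e_j$, and $\mathcal B(x,\mu)$ is the open ball in the norm under discussion. For a finite set $X$ of reals, $\operatorname{td}(X)$ is the largest number of elements of $X$ that are algebraically independent over $\mathbb Q$. A tilde hides logarithms of $N$ and $d$. In our own bounds it never hides a dependence on $\rho$.

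### 2.2 Datasets and Optimal Robust Memorization

We use the setting of Kim et al. For $N\ge C\ge2$, the family $\mathbf D_{d,N,C}$ consists of the datasets $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^d\times[C]$ with distinct points in which every label occurs. Put $\epsilon_{\mathcal D}=\frac12\min_{y_i\ne y_k}\|x_i-x_k\|$. We write $\operatorname{td}(\mathcal D)$ for $\operatorname{td}$ of the set of all coordinates of the points.

**Definition 2.1.** A function $f$ *$\rho$-robustly memorizes* $\mathcal D$ if $f\equiv y_i$ on $\mathcal B(x_i,\rho\epsilon_{\mathcal D})$ for all $i$. A class of functions *optimally memorizes* $\mathcal D$ if it contains such an $f$ for every $\rho\in(0,1)$.

### 2.3 ReLU Networks and Semialgebraic Models

A ReLU network is a composition $A_L\circ\sigma\circ\dots\circ\sigma\circ A_1$ of affine maps. Its parameters are the entries of all weight matrices and bias vectors, and they are arbitrary reals.

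Let $P_p(d,N,C)$ be the least $P$ such that the networks with at most $P$ parameters optimally memorize every $\mathcal D\in\mathbf D_{d,N,C}$ under the $\ell_p$-norm. Define $\bar P_p(d,N,C)$ in the same way, counting only nonzero parameters. Then $\bar P_p\le P_p$. The architecture may depend on both $\mathcal D$ and $\rho$.

A *semialgebraic model with $P$ parameters* is a class $\{F(\theta,\cdot):\theta\in\mathbb R^P\}$ in which the graph of $F$ is a finite Boolean combination of polynomial inequalities with rational coefficients. By the Tarski–Seidenberg theorem, this includes any fixed architecture built from piecewise polynomial activations, threshold units, products and shared weights. Irrational constants are counted among the parameters.

### 2.4 Why Contacts Matter

Suppose that the norm is differentiable away from the origin.

**Definition 2.2.** A *contact* of $\mathcal D$ is a pair $a,b$ of differently labeled points with $\|a-b\|=2\epsilon_{\mathcal D}$. Its *normal* $\nu$ is the gradient of the norm at $a-b$. A *slope* of $\mathcal D$ is a ratio $\nu_j/\nu_{j'}$ of two coordinates of one normal, with $\nu_{j'}\neq0$.

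The balls of radius $\epsilon_{\mathcal D}$ about $a$ and $b$ touch at the midpoint. Exactly one hyperplane separates them, and it is orthogonal to $\nu$. Under the $\ell_p$-norm,
$$\nu\ \propto\ \big(\psi(a_j-b_j)\big)_{j\in[d]},\qquad \psi(z)=\operatorname{sign}(z)|z|^{p-1}. \tag{1}$$
The function $\psi$ is piecewise polynomial exactly when $p$ is an integer.

## 3 Necessary Number of Parameters for Optimal Robust Memorization

**Theorem 3.1.** Let $1<p<\infty$ and $N\ge C\ge2$.

1. If $d\ge2$, then $\bar P_p(d,N,C)\ge\lfloor N/2\rfloor(d-1)$.
2. If $d\ge6$ and $p$ is not an integer, then, with an absolute constant,
$$\bar P_p(d,N,C)=\Omega\!\left(\frac{Nd\min\{N,d\}}{\log(Nd)}\right).$$
3. If $d\ge6$ and $p$ is irrational, then $\bar P_p(d,N,C)\ge Nd\min\{N,d\}/56$. Moreover, there is a dataset in $\mathbf D_{d,N,C}$ that no semialgebraic model with fewer than $Nd\min\{N,d\}/168$ parameters optimally memorizes.

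All proofs for this section are in Appendix A. The last assertion needs irrationality: for rational $p$, the nearest-neighbor rule is itself a semialgebraic model with $O(Nd)$ parameters. The theorem rests on two propositions.

**First Ingredient: Slopes Force Parameters.**

**Proposition 3.2.** Let the norm be differentiable away from the origin, and let $\xi_1,\dots,\xi_n$ be slopes of $\mathcal D$.

1. Suppose that ReLU networks with at most $P$ nonzero parameters optimally memorize $\mathcal D$. Then $P\ge\operatorname{td}(\xi_1,\dots,\xi_n)$. If the $2^n$ products $\prod_{e\in I}\xi_e$, $I\subseteq[n]$, are linearly independent over $\mathbb Q$, then also $P\ge n/\log_2(n+1)$.
2. If a semialgebraic model with $P$ parameters optimally memorizes $\mathcal D$, then $P\ge\operatorname{td}(\xi_1,\dots,\xi_n)-\operatorname{td}(\mathcal D)$.

Both measures come from algebraic complexity. Transcendence degree is classical (Bürgisser et al., 1997, Chapter 5). The dimension spanned by products is due to Shoup and Smolensky (1996); see also Kumar and Volk (2019). Our contribution is to connect them to robust memorization, where the outputs are only labels and no single $\rho<1$ prescribes any slope exactly.

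**Second Ingredient: Many Independent Slopes.**

**Proposition 3.3.** Let $p>1$ be a non-integer, $d\ge6$ and $N\ge C\ge2$. Some $\mathcal D\in\mathbf D_{d,N,C}$ has $n\ge Nd\min\{N,d\}/56$ slopes whose $2^n$ subset products are linearly independent over $\mathbb Q$, and satisfies $\operatorname{td}(\mathcal D)\le2n/3$. If $p$ is irrational, these slopes are algebraically independent.

Any two points of this dataset are at least $2\epsilon_{\mathcal D}$ apart, so the difficulty does not come from overlapping balls within a class.

**Quadratic Cost in Fixed Dimension.** Theorem 3.1 gives a bound quadratic in $N$ only when $d$ grows with $N$. For a perturbation of the Euclidean norm, four dimensions are enough.

**Theorem 3.4.** For every sufficiently small rational $\eta>0$, the formula
$$\|x\|_*^2=\|x\|_2^2+\eta\,(x_1^2+x_2^2-x_3^2-x_4^2)\exp\!\big(x_1x_3/\|x\|_2^2\big)$$
defines a norm on $\mathbb R^4$. Under this norm, optimally memorizing some dataset in $\mathbf D_{4,N,2}$ takes at least $\lfloor N^2/4\rfloor$ nonzero parameters with ReLU networks, and at least as many parameters with any semialgebraic model.

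**An Explicit Rate under the $\ell_2$-norm.** The $\sqrt{Nd}$ term of Kim et al. stops growing at $1-\rho^2=1/d$. The next bound continues it up to $Nd$. Its proof adapts the counting argument of Siegel (2023).

**Proposition 3.5.** Let $d\ge2$ and $0<1-\rho^2\le1/(36d)$. Suppose that every $\mathcal D\in\mathbf D_{d,N,2}$ is $\rho$-robustly memorized under the $\ell_2$-norm by a network with at most $P$ nonzero parameters. Then
$$P=\Omega\!\left(\min\left\{Nd,\ \sqrt{Nd\,\log\frac1{d(1-\rho^2)}}\right\}\right).$$

## 4 Sufficient Number of Parameters for Optimal Robust Memorization

**Theorem 4.1.** For every $\mathcal D\in\mathbf D_{d,N,C}$ and $\rho\in(0,1)$, some ReLU network $\rho$-robustly memorizes $\mathcal D$ with

1. $O(Nd)$ parameters, zeros included, under the $\ell_2$-norm;
2. $O_p(Nd\log N)$ nonzero parameters, under the $\ell_p$-norm with integer $p\ge2$;
3. $O(N^2d)$ parameters, zeros included, under any norm.

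The proof is in Appendix B. Part 2 is the main construction. Parts 1 and 3 are economical layouts of familiar classifiers: the nearest-neighbor rule, whose realization by networks goes back at least to Murphy (1990), and pairwise linear separation.

**Tight Bounds under the $\ell_2$-norm.** For all $d\ge2$, both $P_2$ and $\bar P_2$ are $\Theta(Nd)$. Thus the $\tilde O(Nd^2)$ bound of Kim et al. can be lowered by a factor of $d$, and no bound uniform in $\rho$ can do better.

**Tight Bounds for Other Norms.** For integer $p$, we have $\bar P_p=\tilde\Theta(Nd)$ for all $d\ge2$. For $d\ge\max\{N,6\}$, both counts are $\tilde\Theta(N^2d)$ when $p$ is not an integer, and $\Theta(N^2d)$ when $p$ is irrational. Part 3 also shows that Theorem 3.4 is tight up to a constant.

## 5 Key Proof Ideas

### 5.1 Proof Sketch for Theorem 3.1

Separating $N$ convex sets can require quadratically many hyperplanes (see van den Berg, 2016, Section 3.3). This alone says little about parameters, because a network can have exponentially many affine pieces. We use the algebraic relations among those pieces.

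With $P$ fixed, the number of pieces stays bounded as $\rho\to1$. At each contact, a level set of some piece must therefore converge to the common tangent hyperplane. The gradient of each piece is a multilinear polynomial in the $P$ parameters. Hence every slope is a limit of ratios of such polynomials, and it inherits their relations.

The hard dataset consists of groups in which each of $k$ points touches each of $k$ others, with $k=\Theta(\min\{N,d\})$. Complete bipartite contact patterns appear in Lenz's construction (see Erdős, 1960) and, for $\ell_p$, in David et al. (2019). Ours uses only $2k$ coordinates to maintain the contacts and leaves the rest free. We choose the free coordinates so that the slopes are proportional to $(t+c)^{p-1}$ for distinct integers $c$. For non-integer $p$, these functions of $t$ have distinct branch points, which rules out the relations.

### 5.2 Proof Sketch for Theorem 4.1

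In each coordinate, replace $|t-a|^p$ by the upper envelope of its tangent lines at all midpoints of two data values. The resulting distance function underestimates the true one, yet it still separates differently labeled balls.

Each envelope has up to $N^2$ pieces, but the network need not store them. Given $t$, it finds the nearest midpoint on either side by merging two sorted lists. For integer $p$, the tangent at that midpoint is, up to sign, a polynomial in two data values. The network evaluates it by multiplying repeatedly by weights chosen from a table of size $O(N)$.

## 6 Conclusion

The cost of optimal robust memorization under the $\ell_p$-norm is nearly linear in the size of the dataset when $p$ is an integer, and can be polynomially larger otherwise. Three questions remain. For non-integer $p$ and $d<N$, our bounds differ by a factor of about $N/d$. For integer $p\ge3$, we have not determined the count that includes zeros. Finally, we do not know how close $\rho$ must be to $1$ for the dichotomy to appear.

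## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

For part 1, take positive, algebraically independent numbers $\xi_{gj}$, where $g\le\lfloor N/2\rfloor$ and $2\le j\le d$. Let $v_g$ be the $\ell_p$-unit vector proportional to
$$\big(1,\ \xi_{g2}^{1/(p-1)},\dots,\xi_{gd}^{1/(p-1)}\big).$$
Use the points $5ge_1\pm v_g$, together with the origin if $N$ is odd. Assign labels so that all $C$ occur and the two points of each pair differ. All distances are at least $2$, so each pair is a contact. By (1), every $\xi_{gj}$ is a slope, and Proposition 3.2(1) applies.

Parts 2 and 3 follow by applying Proposition 3.2 to the dataset of Proposition 3.3. This gives $P\ge n/\log_2(n+1)$ for non-integer $p$. For irrational $p$ it gives $P\ge n$ for ReLU networks and $P\ge n/3$ for semialgebraic models. ∎

### A.2 Slopes Force Parameters (Proposition 3.2)

An *architecture* specifies the layer widths and the entries that may be nonzero. We collect those entries in $\theta\in\mathbb R^P$.

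For a $0/1$ vector $\omega$ indexed by the hidden units, let $f_\omega(\theta,x)$ be the output when the ReLU at each unit $u$ is replaced by multiplication by $\omega_u$. This is a polynomial with integer coefficients, affine in $x$. It is multilinear in $\theta$, because each monomial follows a path through the layers.

**Step 1** (Polynomials that separate the balls). We claim that in both parts of the proposition there are $\rho_m\to1$, vectors $\theta_m\in\mathbb R^P$, and finitely many polynomials $q_l\in\mathbb Q[\theta,x]$ with the following property.

> $(*)$ For each $m$ and each closed segment joining two differently labeled balls of radius $\rho_m\epsilon_{\mathcal D}$, some $q_l(\theta_m,\cdot)$ is a nonzero polynomial with a zero on the segment.

*ReLU networks.* Take memorizers for a sequence $\rho_m\to1$. By Lemma A.1, we may pass to a subsequence on which they share one architecture. Let the $q_l$ be the polynomials $f_\omega-y-\frac12$, for all $\omega$ and all $y\in[C]$.

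Consider a segment running from label $y$ to a label $y'>y$. It splits into finitely many pieces, on each of which the network equals some $f_\omega(\theta_m,\cdot)$. Take the first point where the output is $y+\frac12$, and the piece leading up to it. The polynomial for this piece vanishes at that point and is negative just before it. This proves $(*)$.

*Semialgebraic models.* Substitute each label into the polynomials that define the graph of $F$, and call the results $q_l$. Their signs decide whether $F(\theta,x)=y$, for each label $y$. So some $q_l(\theta_m,\cdot)$ has different signs in $\{-,0,+\}$ at the two ends of the segment, and $(*)$ follows.

**Step 2** (Passing to the limit). Pass to a subsequence on which each $q_l(\theta_m,\cdot)$ is either always or never the zero polynomial. Discard those of the first kind.

Divide each remaining polynomial by a coefficient of largest absolute value. On a further subsequence, this coefficient always belongs to the same monomial in $x$, and the quotient converges to a nonzero $\bar q_l\in\mathbb R[x]$. Thus each coefficient of $\bar q_l$ is the limit along $\theta_m$ of a fixed rational function over $\mathbb Q$.

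Let $a,b$ be a contact with normal $\nu$ and midpoint $z$. A segment joining the open balls $\mathcal B(a,\epsilon_{\mathcal D})$ and $\mathcal B(b,\epsilon_{\mathcal D})$ falls under $(*)$ for all large $m$. By compactness of the segment, $Q=\prod_l\bar q_l$ has a zero on it.

Lemma A.2 now shows that $\langle\nu,u\rangle$ divides the lowest homogeneous part of $u\mapsto Q(z+u)$. Lowest parts multiply, and a linear form is irreducible. Hence, for some $l$,
$$\langle\nu,u\rangle\ \text{ divides the lowest homogeneous part of }\ u\mapsto\bar q_l(z+u).\tag{2}$$

**Step 3** (Conclusion for ReLU networks). Here $\bar q_l$ is affine, so (2) says that its gradient is a nonzero multiple of $\nu$. Whenever $\nu_{j'}\ne0$, it follows that
$$\frac{\nu_j}{\nu_{j'}}=\lim_{m\to\infty}\frac{(\partial q_l/\partial x_j)(\theta_m)}{(\partial q_l/\partial x_{j'})(\theta_m)},$$
and the denominator is nonzero for large $m$. Both derivatives are multilinear polynomials in $\theta$ with integer coefficients. The same sequence $\theta_m$ serves all contacts, so Lemma A.3 gives both claims of part 1.

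**Step 4** (Conclusion for semialgebraic models). Let $K$ be the field generated by the coordinates of the data and the coefficients of all $\bar q_l$. By Lemma A.3, its transcendence degree is at most $P+\operatorname{td}(\mathcal D)$.

The homogeneous part in (2) has coefficients in $K$. Its irreducible factors over the algebraic closure $\bar K\subset\mathbb C$ remain irreducible over $\mathbb C$. So $\nu$ is proportional to a vector over $\bar K$, and every slope lies in $\bar K$. Therefore $\operatorname{td}(\xi_1,\dots,\xi_n)\le P+\operatorname{td}(\mathcal D)$. ∎

### A.3 A Dataset with Many Independent Slopes (Proposition 3.3)

Put
$$k=\min\{\lfloor N/2\rfloor,\lfloor d/4\rfloor\},\quad G=\lfloor N/(2k)\rfloor,\quad d'=d-2k,\quad n=Gk^2d'.$$
Then $k\ge\min\{N,d\}/7$, $G\ge N/(4k)$ and $d'\ge d/2\ge3$. Hence $n\ge Nd\min\{N,d\}/56$.

**Step 1** (The points). Number the triples $(g,i,j)\in[G]\times[k]\times[d']$ by distinct positive integers $\iota(g,i,j)$. Then the $n$ positive integers
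$$c_{gilj}=k\,\iota(g,i,j)+l,\qquad l\in[k],$$
are distinct. Let $t\in[0,1]$, $\gamma\in(0,1)$ and $u_{gi}\in\mathbb R^k$ be chosen below. Group $g$ consists of the following $2k$ points of $\mathbb R^k\times\mathbb R^k\times\mathbb R^{d'}$:
$$a_{gi}=\Big(e_i,\ u_{gi},\ \gamma\big(t+k\,\iota(g,i,j)\big)_{j\in[d']}\Big),\qquad b_{gl}=\big(0,\ e_l,\ -\gamma l\,\mathbf 1\big).$$

**Step 2** (Making every $a_{gi}$ touch every $b_{gl}$). Define $\Phi:\mathbb R^k\to\mathbb R^k$ by $\Phi(u)_l=\|u-e_l\|_p^p$. Then
$$\|a_{gi}-b_{gl}\|_p^p=1+\Phi(u_{gi})_l+\gamma^p\sum_j(t+c_{gilj})^p .$$
Since $p>1$, the map $\Phi$ is $C^1$, with $\Phi(0)=\mathbf 1$ and Jacobian $-pI$ at the origin. By the inverse function theorem, its image contains a neighborhood of $\mathbf 1$. We can therefore fix a small rational $\gamma$ such that, for every $t\in[0,1]$, there are vectors $u_{gi}$ with
$$\Phi(u_{gi})_l=1-\gamma-\gamma^p\sum_j(t+c_{gilj})^p\qquad\text{for all } g,i,l.$$
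With this choice, $\|a_{gi}-b_{gl}\|_p^p=2-\gamma$.

Within a group, two $a$-points are at distance at least $2^{1/p}$, because of the first block of coordinates. The same holds for two $b$-points, because of the second block. Translate group $g$ by $3g$ in the first coordinate of $\mathbb R^d$. Put any leftover points at $3ge_1$ for distinct $g>G$. All other distances are then at least $2$.

Give the $a$-points one label and all other points another. If $C>2$, split these two classes arbitrarily. Then $2\epsilon_{\mathcal D}=(2-\gamma)^{1/p}$, and every pair $a_{gi},b_{gl}$ is a contact.

**Step 3** (The slopes). The $i$th coordinate of $a_{gi}-b_{gl}$ is $1$. By (1), the $n$ numbers
$$\xi_{gilj}=\big(\gamma(t+c_{gilj})\big)^{p-1}$$
are therefore slopes. Lemma A.4 provides a $t$ for which they have the stated independence.

All coordinates of the data lie in the field generated by $t$ and the $Gk^2$ entries of the vectors $u_{gi}$. Thus $\operatorname{td}(\mathcal D)\le Gk^2+1\le2n/3$. ∎

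### A.4 A Norm with Quadratic Cost (Theorem 3.4)

Write $\|x\|_*^2=\|x\|_2^2+\eta H(x)$, with $H(0)=0$. The function $H$ is even, homogeneous of degree two, and smooth away from the origin. So it is $C^1$, and its Hessian is bounded away from the origin. For small $\eta$, the sum is therefore convex and is positive at every $x\ne0$. Its square root is a norm, smooth away from the origin.

Let $r_1,\dots,r_N$ be distinct primes, and put $w_i=\big(r_i^{-1/2},(1-1/r_i)^{1/2}\big)$. Give label $1$ to $(w_i,0)$ for $i\le N/2$, and label $2$ to $(0,-w_k)$ for $k>N/2$. All coordinates are algebraic, so $\operatorname{td}(\mathcal D)=0$.

The difference of two differently labeled points is $(w_i,w_k)$, where $H$ vanishes. Hence all $\lfloor N^2/4\rfloor$ such pairs are at distance $\sqrt2$ and are contacts. Differentiation gives
$$\nu\propto\big((1+\eta h_{ik})w_i,\ (1-\eta h_{ik})w_k\big),\qquad h_{ik}=\exp\frac1{2\sqrt{r_ir_k}}.$$
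Thus the slope $\nu_3/\nu_1$ generates the same field as $h_{ik}$ over the algebraic numbers.

The Lindemann–Weierstrass theorem states that exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$, so the theorem applies to the $h_{ik}$. Proposition 3.2 completes the proof. ∎

### A.5 The Rate under the $\ell_2$-norm (Proposition 3.5)

Let $\tau=\sqrt{1-\rho^2}$, $K=\lfloor1/(6\tau\sqrt d)\rfloor\ge1$ and $n=\lfloor N/2\rfloor(d-1)$.

**Step 1** (Many forced labelings). For each $g\le\lfloor N/2\rfloor$, choose $s_g\in\{0,6\tau,\dots,6K\tau\}^{d-1}$, so that $\|s_g\|_2\le1$. Put $v_g=(s_g,1)/\|(s_g,1)\|_2$. Give label $2$ to $5ge_1+v_g$ and label $1$ to $5ge_1-v_g$. Add the origin if $N$ is odd. This yields $(K+1)^n$ datasets, each with $\epsilon_{\mathcal D}=1$.

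Consider the $nK$ test points $5ge_1+w$, where
$$w=\tau(e_j-re_d),\qquad j\in[d-1],\quad r\in\{3\tau,9\tau,\dots,(6K-3)\tau\}.$$
We have $\|w\|_2^2\le2\tau^2$ and $2|\langle w,v_g\rangle|\ge\sqrt2\,\tau|s_{gj}-r|>3\tau^2$. If $s_{gj}>r$, it follows that $\|w-v_g\|_2^2<1-\tau^2=\rho^2$. If $s_{gj}<r$, the same holds for $w+v_g$.

The labels forced at the test points thus determine every $s_{gj}$. So the networks realize at least $(K+1)^n$ patterns of $\mathbf 1[f>3/2]$ on the test points.

**Step 2** (Few available labelings). Fix an architecture from Lemma A.1. For each test point and each $\omega$, form the pre-activations and the output minus $3/2$, as in A.2. These are at most $m=nK2^P(P+1)$ polynomials in $\theta$, of degree at most $P$, and their signs determine the pattern.

By Warren's theorem, $m\ge P$ polynomials of degree at most $D$ in $P$ variables have at most $(8eDm/P)^P$ sign patterns (Goldberg and Jerrum, 1995). Summing over architectures gives
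$$n\log(K+1)=O\big(P^2+P\log(K+1)+P\log(Nd)\big).$$
If the second term is the largest, then $P=\Omega(n)$. Otherwise $P=\Omega\big(\sqrt{n\log(K+1)}\big)$, where for the third term we use $\log(Nd)=O(\sqrt n)$. Finally, $n=\Theta(Nd)$ and $1/(d\tau^2)<36(K+1)^2\le(K+1)^8$. ∎

### A.6 Lemmas for Appendix A

**Lemma A.1.** There are $2^{O(P\log(P+d))}$ architectures, each with at most $P$ hidden units and at most $P$ free entries, that together compute every nonconstant function computed by a network with at most $P$ nonzero parameters.

*Proof.* Repeatedly delete hidden units that have no nonzero outgoing weight. At most $P$ units remain, and no layer is empty because the function is nonconstant. There are at most $2^P$ possible sequences of widths. For each, we choose at most $P$ entries out of at most $(P+1)(P+d+1)$. ∎

**Lemma A.2.** Let $a,b$ be a contact with normal $\nu$ and midpoint $z$. Suppose that a nonzero polynomial $Q$ has a zero on every closed segment joining $\mathcal B(a,\epsilon_{\mathcal D})$ to $\mathcal B(b,\epsilon_{\mathcal D})$. Then $\langle\nu,u\rangle$ divides the lowest nonzero homogeneous part $Q_0$ of $u\mapsto Q(z+u)$.

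*Proof.* At $z$, the functions $\|x-a\|$ and $\|x-b\|$ equal $\epsilon_{\mathcal D}$ and have gradients $-\nu$ and $\nu$. Fix $u\perp\nu$ and $\delta>0$. For all small $t>0$,
$$z+t(u+\delta\nu)\in\mathcal B(a,\epsilon_{\mathcal D}),\qquad z+t(u-\delta\nu)\in\mathcal B(b,\epsilon_{\mathcal D}).$$
So $Q(z+t(u+\lambda_t\nu))=0$ for some $|\lambda_t|\le\delta$. Divide by $t^{\deg Q_0}$, and let $t\to0$ along a sequence on which $\lambda_t$ converges. This gives $Q_0(u+\lambda\nu)=0$ for some $|\lambda|\le\delta$. Letting $\delta\to0$ gives $Q_0(u)=0$. A polynomial that vanishes on $\nu^\perp$ is divisible by $\langle\nu,u\rangle$. ∎

**Lemma A.3.** Let $\xi_e=\lim_m g_e(\theta_m)/h_e(\theta_m)$ for $e\in[n]$, where $g_e,h_e$ are polynomials over $\mathbb Q$ in $P$ variables and $h_e(\theta_m)\ne0$. Then $\operatorname{td}(\xi_1,\dots,\xi_n)\le P$. If all $g_e,h_e$ are multilinear and the subset products of the $\xi_e$ are linearly independent over $\mathbb Q$, then $2^n\le(n+1)^P$.

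*Proof.* Any $P+1$ of the rational functions $g_e/h_e$ satisfy a nonzero polynomial relation over $\mathbb Q$, and the relation passes to the limit. This proves the first claim.

For the second, the $2^n$ polynomials $\prod_{e\in I}g_e\prod_{e\notin I}h_e$ have degree at most $n$ in each variable. If $2^n>(n+1)^P$, they satisfy a nontrivial linear relation over $\mathbb Q$. Evaluate it at $\theta_m$, divide by $\prod_eh_e(\theta_m)$, and take the limit. The result is a nontrivial relation among the subset products. ∎

The next lemma is the only place where the lower bound uses $p\notin\mathbb Z$.

**Lemma A.4.** Let $p\notin\mathbb Z$ and $\gamma>0$, and let $c_1,\dots,c_n$ be distinct positive numbers. Put $\xi_e(t)=(\gamma(t+c_e))^{p-1}$. For all but countably many $t\in[0,1]$, the subset products of the $\xi_e(t)$ are linearly independent over $\mathbb Q$, and, if $p$ is irrational, the $\xi_e(t)$ are algebraically independent.

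*Proof.* Let $\mathcal M=\{0,1\}^n$ if $p$ is rational, and $\mathcal M=\mathbb Z_{\ge0}^n$ otherwise. Put $\zeta=\exp(2\pi\sqrt{-1}\,p)$. In both cases, if $\alpha,\beta\in\mathcal M$ and $\alpha_e\ne\beta_e$, then $\zeta^{\alpha_e}\ne\zeta^{\beta_e}$.

We claim that the functions $\xi^\alpha=\prod_e\xi_e^{\alpha_e}$, $\alpha\in\mathcal M$, are linearly independent over $\mathbb C$. Suppose otherwise, and take a relation with the fewest terms. It involves two exponents $\alpha\ne\beta$, say with $\alpha_e\ne\beta_e$.

Continue the relation analytically along a loop in $\mathbb C$ that winds once around $-c_e$ and around no other $-c_{e'}$. This multiplies each term $\xi^{\alpha'}$ by $\zeta^{\alpha'_e}$. Subtracting $\zeta^{\alpha_e}$ times the original relation removes $\xi^\alpha$ and keeps $\xi^\beta$. This contradicts minimality.

Every nontrivial rational combination of the $\xi^\alpha$ is therefore a nonzero analytic function near $[0,1]$, and has finitely many zeros in $[0,1]$. There are only countably many such combinations. ∎

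## B Proofs for Section 4

Rescale so that $\epsilon_{\mathcal D}=1$. A value passes through a layer as $z=\sigma(z)-\sigma(-z)$. We insert such a layer between consecutive stages, so that nonzero counts add up to a constant factor. The maximum or minimum of two values takes $O(1)$ units.

Parts 1 and 2 use the same readout. Suppose that scores $S_1,\dots,S_N$ satisfy
$$S_i(x)\ge S_k(x)+C\qquad\text{whenever } x\in\mathcal B(x_i,\rho)\text{ and }y_k\ne y_i.\tag{3}$$
On $\mathcal B(x_i,\rho)$, both maxima in
$$f(x)=\max_k\big(S_k(x)+y_k\big)-\max_kS_k(x)\tag{4}$$
are then attained at the highest-scoring index with label $y_i$. Hence $f$ $\rho$-robustly memorizes $\mathcal D$.

### B.1 Sufficient Condition under the $\ell_2$-norm

Use the affine scores $S_k(x)=M(\|x\|_2^2-\|x-x_k\|_2^2)$. If $x\in\mathcal B(x_i,\rho)$ and $y_k\ne y_i$, then
$$S_i(x)-S_k(x)\ge M\big((2-\rho)^2-\rho^2\big)=4M(1-\rho).$$
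So (3) holds for large $M$. By Lemma B.1 with $m=1$, each maximum in (4) costs $O(Nd)$ parameters. Running the two networks side by side at most quadruples this count. ∎

### B.2 Sufficient Condition for Integer $p$

For a finite set $A\subset\mathbb R$, let $\operatorname{Mid}(A)=\{(a+a')/2:a,a'\in A\}$. For $a\in A$, define
$$L_{a,s}(t)=|s-a|^p+p\,\psi(s-a)(t-s),\qquad T^A_a(t)=\max_{s\in\operatorname{Mid}(A)}L_{a,s}(t).$$
Here $L_{a,s}$ is the tangent line at $s$ to the convex function $|t-a|^p$.

Let $R=2+\max_i\|x_i\|_\infty$. For each coordinate $j$, choose a set $A_j\subset[-R,R]$ of size $N+2$ that contains $\pm R$ and $x_{1j},\dots,x_{Nj}$. For an input $z\in\mathbb R^d$, put
$$D_i(z)=\sum_{j=1}^dT^{A_j}_{x_{ij}}(z_j).$$
Tangents lie below a convex function, so
$$D_i(z)\le\|z-x_i\|_p^p.\tag{5}$$
Now let $y_k\ne y_i$, and take $s=(x_{ij}+x_{kj})/2$ in coordinate $j$. The lines $L_{x_{ij},s}$ and $L_{x_{kj},s}$ have opposite slopes, and their sum is the constant $2|(x_{ij}-x_{kj})/2|^p$. Therefore, for all $z$,
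$$D_i(z)+D_k(z)\ge2\,\|(x_i-x_k)/2\|_p^p\ge2.\tag{6}$$
By (5) and (6), $D_k-D_i\ge2(1-\rho^p)$ on $\mathcal B(x_i,\rho)$.

Apply Lemma B.2 to each coordinate, with $I=[-R+1,R-1]$ and $\delta=(1-\rho^p)/(2d)$, and sum the outputs. With $O_p(Nd\log N)$ nonzero parameters, this gives functions $\hat D_i$ within $(1-\rho^p)/2$ of $D_i$ on all the balls. The scores $S_i=-C\hat D_i/(1-\rho^p)$ satisfy (3). Two binary trees compute (4) with $O(N)$ further nonzero parameters. ∎

### B.3 Sufficient Condition for an Arbitrary Norm

If $y_i\ne y_k$, the closed balls of radius $\rho$ about $x_i$ and $x_k$ are disjoint compact convex sets. Choose an affine function $h_{ik}$ that is at least $C$ on the first and at most $0$ on the second. If $y_i=y_k$, let $h_{ik}\equiv y_i$. Put $f=\max_l\min_kh_{lk}$.

Consider a point of $\mathcal B(x_i,\rho)$. Row $i$ has minimum $y_i$. Every other row with the same label has minimum at most $y_i$. A row $l$ with a different label has minimum at most $h_{li}\le0$. So $f=y_i$ at that point, and Lemma B.1 gives $O(N^2d)$ parameters. ∎

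### B.4 Lemmas for Appendix B

**Lemma B.1.** For affine functions $h_{ik}$ on $\mathbb R^d$, a ReLU network computes $\max_{i\in[n]}\min_{k\in[m]}h_{ik}$ with $O(nmd)$ parameters, zeros included. Its architecture depends only on $n,m,d$.

*Proof.* Repeat rows and columns so that $n$ and $m$ are powers of two. Given an array of $w$ values whose side lengths are powers of two, repeated halving computes the maximum of its row minima with $O(w^2+(w/2)^2+\cdots)=O(w^2)$ parameters.

If $nm\le d$, compute all $h_{ik}$ in the first layer and then halve. The cost is $O(nmd+(nm)^2)=O(nmd)$.

Otherwise, let $w$ be the largest power of two not exceeding $d$. Use layers of width $O(d)$ that carry $x$, and introduce $w$ of the functions $h_{ik}$ in every $O(1)$ layers, as follows.

- If $n\ge w$, process $w$ rows at a time, one column per step. Keep $w$ running minima, and merge them into $w$ running maxima after the last column.
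- If $n<w$, process $w/n$ columns per step, keeping an $n\times(w/n)$ array of running minima.

Then discard $x$ and halve the remaining $w$ values. The total cost is $O((nm/w)d^2+d^2)=O(nmd)$. ∎

**Lemma B.2.** Let $p\ge2$ be an integer, $A=\{a_1<\dots<a_n\}$, $I\subset(a_1,a_n)$ a compact interval, and $\delta>0$. There is a ReLU network $\mathbb R\to\mathbb R^n$ with $O_p(n\log n)$ nonzero parameters whose outputs are within $\delta$ of $(T^A_a)_{a\in A}$ on $I$. Its depth depends only on $n$ and $p$.

*Proof.* We first allow threshold units $\mathbf 1[z>0]$ and compute the envelopes exactly for $t\in(a_1,a_n)\setminus\operatorname{Mid}(A)$. All values below are bounded by some constant $B$. A bit $\chi\in\{0,1\}$ can thus multiply a value $z$ through the identity
$$\chi z=\sigma\big(z-B(1-\chi)\big)-\sigma\big(-z-B(1-\chi)\big).\tag{7}$$
In particular, $O(1)$ units can order two records of constant length by a designated key.

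**Stage I** (Finding the neighboring midpoints). Let $s^-<t<s^+$ be the neighbors of $t$ in $\operatorname{Mid}(A)$. Since
$$\partial_sL_{a,s}(t)=p(p-1)|s-a|^{p-2}(t-s),$$
we have $T^A_a(t)=\max\{L_{a,s^-}(t),L_{a,s^+}(t)\}$ for every $a\in A$.

Form the two sorted lists
$$a_1<\dots<a_n\qquad\text{and}\qquad 2t-a_n<\dots<2t-a_1,$$
and tag each key with its list and its index. All $2n$ keys are distinct, and
$$(2t-a_k)-a_i=2\Big(t-\frac{a_i+a_k}2\Big).$$
So $s^-=(a_i+a_k)/2$ for any pair that minimizes this difference among those for which it is positive. Such a pair is adjacent in the merged order, since a key between them would give a smaller positive difference.

Merge the lists with the network of Batcher (1968), which uses $O(\log n)$ rounds of disjoint comparisons. For each adjacent pair, record its gap and its two indices. Add a large constant to the gap unless the smaller key is from the first list and the larger is from the second. A tournament of $O(\log n)$ rounds selects a record with the least gap, and so finds indices $i,k$ for $s^-$.

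Exchanging the roles of the lists gives indices for $s^+$. This stage uses $O(n\log n)$ nonzero parameters.

**Stage II** (Multiplying by a midpoint). Let $s=(a_i+a_k)/2$ be either neighbor. Compute the bits $\chi_l=\sigma(1-|i-l|)$ and $\chi'_l=\sigma(1-|k-l|)$ for $l\in[n]$. For any available value $z$,
$$sz=\frac12\sum_{l=1}^na_l(\chi_lz+\chi'_lz).$$
By (7), this product costs $O(n)$ nonzero parameters. Repeating the operation gives $s^r$ and $s^rt$ for all $r\le p$, at cost $O_p(n)$.

**Stage III** (Evaluating the tangents). Put $\phi_0=1$ and $\phi_r=rs^{r-1}t-(r-1)s^r$ for $r\ge1$. This is the tangent to $t^r$ at $s$. Because $p$ is an integer, the tangent to $(t-a)^p$ at $s$ is the finite sum
$$\sum_{r=0}^p\binom pr(-a)^{p-r}\phi_r .$$
For even $p$, this equals $L_{a,s}(t)$. For odd $p$, multiply it by $2\cdot\mathbf 1[s>a]-1$ using (7); if $s=a$, both tangents vanish. Do this for all $a\in A$ and both neighbors, and take maxima. This gives every $T^A_a(t)$ at cost $O_p(n)$.

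**Stage IV** (Removing the threshold units). We use the median device of Lu et al. (2021). Every pre-activation above is a piecewise affine function of the single variable $t$, with finitely many pieces. Choose a finite set $Z\supseteq\operatorname{Mid}(A)$ such that, on each component of $\mathbb R\setminus Z$, every pre-activation is affine and has a constant sign in $\{-,0,+\}$. Take $h>0$ so small that

- distinct points of $Z$ are more than $3h$ apart;
- $I+[-h,h]\subset(a_1,a_n)$;
- each $T^A_a$ changes by at most $\delta$ over a distance $h$.

Let $X=\{t\in[a_1,a_n]:\operatorname{dist}(t,Z)\ge h/2\}$. By compactness, there is an $M$ such that on $X$ every pre-activation is either at most $0$ or at least $1/M$. Replace each threshold unit by $\sigma(Mz)-\sigma(Mz-1)$. By induction over the layers, no value changes on $X$.

For $t\in I$, at most one of $t-h,t,t+h$ lies outside $X$. Indeed, two of them cannot both be at distance less than $h/2$ from one point of $Z$, and distinct points of $Z$ are too far apart.

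Run three copies of the ReLU network on these inputs and take coordinatewise medians. Two of the three outputs are within $\delta$ of $T^A_a(t)$, so the median is as well. The parameter count grows by a constant factor, and only the weights depend on $\delta$. ∎
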